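# Which loss functions recover absolutely summable Fourier coefficients?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with absolutely convergent Fourier series is fitted under a convex loss by trigonometric polynomials of order $n\to\infty$, from $T\ge n$ observations. The nodes are iid with a positive density in the same class, and the noise is iid and satisfies a second-moment condition. We show that $n$ can be chosen so that the coefficients converge in $\ell_1$ for every such function if and only if the expected loss is real analytic at its minimum, with positive second derivative there. In that case $n^2/T\to0$ is sufficient, and it is necessary if the noise has finite Fisher information. In every other case the $\ell_1$ norm of the fit of a generic function diverges along a subsequence. For uniform nodes, regularly growing $n=o(\sqrt T)$, and positively curved expected losses with a power singularity, we also find the exact smoothness that restores convergence.

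**M.S.C.:** 62G08, 42A10, 42A20.
**Key words:** asymmetric loss, sieve approximation, Wiener algebra, functions that operate.

## 1 Introduction

When approximation errors have a cost, it is natural to fit a series by minimizing that cost. Heike and Demetrescu [5] propose this for a general convex loss, and they measure success by the $\ell_1$ distance between fitted and true coefficients. For Fourier and Chebyshev series this distance dominates the uniform error. Their Proposition 1 asserts convergence for every admissible loss as soon as $n/T\to0$. Its proof uses a convexity lemma that concerns a fixed number of parameters, and we shall see that the assertion fails. This raises the question of *which* losses recover every absolutely summable coefficient sequence.

Fitting with a growing number of parameters has a large literature; see He and Shao [4], Belloni et al. [2] and Cattaneo et al. [3]. It provides sufficient conditions, either for linear models or for targets with some smoothness. In approximation theory, Shapiro [10] studied how best $L^p$ approximation can lose regularity. Papadimitrakis [8] showed that best uniform approximation by bounded analytic functions does not preserve absolute convergence. We know of no earlier characterization of the losses for which the coefficients converge in $\ell_1$.

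This note gives one. Let $R(b)$ be the expected additional cost of shifting the noise by $b$. Call $R$ *regular* if it is real analytic near $0$ and $R''(0)>0$. Under the assumptions of Section 2, regularity is necessary and sufficient for some choice of orders to work for all targets (Propositions 1 and 3). Hence no amount of differentiability is enough. For instance, least absolute deviations works with Gaussian noise. With Laplace noise, where it is the maximum likelihood method, it fails however slowly $n$ grows.

The source of this rigidity is the theorem of Helson, Kahane, Katznelson and Rudin [6] that only analytic functions operate on absolutely convergent Fourier series, together with its strengthening by Rudin [9]. Our Lemma 4 is a quantitative version of their argument. Those theorems concern composition with a given function, whereas a fit is nonlocal and only implicitly defined. The new steps are to make the fit imitate a composition, and then to recover the analyticity of $R$ from a functional equation.

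## 2 The fitting problem

Functions are $2\pi$-periodic, and integrals over the circle are normalized. Write $c_k(f)$ for the Fourier coefficients of $f$. For $s\ge0$, let $A_s$ be the space of real functions with
$$\|f\|_{A_s}=\sum_k(1+|k|)^s|c_k(f)|<\infty .$$
The space $A=A_0$ is the Wiener algebra. Its norm is submultiplicative and is equivalent to the $\ell_1$ norm of the sine and cosine coefficients. Let $\mathcal P_n$ be the real trigonometric polynomials of order at most $n$, and $S_n$ the partial sum operator. For $q\in\mathcal P_n$ we have $\|q\|_\infty\le\|q\|_A\le\sqrt{2n+1}\,\|q\|_2$.

**Assumption 1.** *$y_t=f(x_t)+\varepsilon_t$ for $t=1,\dots,T$, where $f\in A$ and the $\varepsilon_t$ are iid.*

The noise may vanish identically.

**Assumption 2.** *The nodes $x_t$ are iid and independent of the noise. They have a density $w\in A$ with $\min w>0$.*

**Assumption 3.** *The loss $\mathcal L$ is convex, with $\mathcal L(0)=0$ and $\mathcal L>0$ elsewhere. The expectation $E\mathcal L(\varepsilon_t+b)$ is finite for all $b$, and*
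$$R(b)=E\mathcal L(\varepsilon_t+b)-E\mathcal L(\varepsilon_t)>0\qquad\text{for } b\ne0 .$$

This is the requirement of [5] that zero be the optimal shift.

**Assumption 4.** *The Lipschitz constant $\Xi_t$ of $\mathcal L$ on $[\varepsilon_t-1,\varepsilon_t+1]$ satisfies $E\Xi_t^2<\infty$.*

For least squares this means finite variance. For a Lipschitz loss it is automatic.

**Assumption 5.** *The order $n=n_T$ is deterministic, $n_T\le T$, and $n_T\to\infty$.*

We call the order *steady* if $\log n_{T+1}/\log n_T\to1$.

A *fit* is any minimizer $\hat f$ of $\sum_t\mathcal L(y_t-p(x_t))$ over $p\in\mathcal P_n$. We say that *the fit converges* if the supremum of $\|\hat f-f\|_A$ over all fits tends to zero in probability. Fitting is *equivariant*: adding $q\in\mathcal P_n$ to the target adds $q$ to every fit.

It is convenient to tame the growth of the loss. Let $\ell_t(u)=\mathcal L(\varepsilon_t+u)-\mathcal L(\varepsilon_t)$ for $|u|\le1$, and continue $\ell_t$ linearly with its inner one-sided slopes at $\pm1$. Then $\ell_t$ is convex and $\Xi_t$-Lipschitz, and $\ell_t(u)\le\mathcal L(\varepsilon_t+u)-\mathcal L(\varepsilon_t)$ everywhere. The function $\rho=E\ell_t$ is convex and Lipschitz, and equals $R$ on $[-1,1]$. Put
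$$F_T(p)=\frac1T\sum_t\ell_t\big(f(x_t)-p(x_t)\big),\qquad F(p)=\int\rho(f-p)\,w,\qquad \Delta=F_T-F .$$

We use some classical facts from [12]. The norm of $S_n$ is $O(\log n)$ on $L^\infty$ and $O(1)$ on $L^p$ for $1<p<\infty$. The Jackson operator $J_n$ is convolution with an even probability density in $\mathcal P_n$, and satisfies $\|J_ng-g\|_\infty\le C\operatorname{Lip}(g)/n$. Constants $c,C$ never depend on $n$, $T$, or the parameter $D$ used below. Rescaling $\mathcal L$, we take $R''(0)=1$ whenever this derivative exists and is positive.

## 3 Convergence and divergence results

We begin with two standard estimates of the sampling error. Throughout, $n\ge2$.

**Lemma 1.** *For $p\in\mathcal P_n$ and $\lambda>0$, with $q$ ranging over $\mathcal P_n$,*
$$E\sup_{\|q\|_2\le\lambda}|\Delta(p+q)-\Delta(p)|\le C\lambda\sqrt{\frac nT},\qquad E\sup_{\|q\|_A\le\lambda}|\Delta(p+q)-\Delta(p)|\le C\lambda\sqrt{\frac{\log n}T}.$$
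*The constant depends only on $E\Xi_t^2$.*

*Proof.* Symmetrize with independent random signs $\sigma_t$. Conditionally on the data, apply the contraction principle [7, Theorem 4.12] to the 1-Lipschitz maps
$$v\mapsto\ell_t\big((f-p)(x_t)-v/\Xi_t\big)-\ell_t\big((f-p)(x_t)\big).$$
Each left-hand side is then at most $4E\sup_q|\sum_{|k|\le n}c_k(q)Z_k|$, where $Z_k=T^{-1}\sum_t\sigma_t\Xi_te^{ikx_t}$. Since $E|Z_k|^2=E\Xi_t^2/T$, the Cauchy–Schwarz inequality gives the first bound. Given the data, the $Z_k$ are sub-Gaussian with variance parameter $T^{-2}\sum_t\Xi_t^2$. Hence $E\max_{|k|\le n}|Z_k|\le C\sqrt{\log n/T}$, which gives the second. □

**Lemma 2.** *Let $R$ be $C^2$ near $0$ with $R''(0)>0$. There is $b_0>0$ with the following property. If $p\in\mathcal P_n$ satisfies*
$$\|f-p\|_\infty\le b_0,\qquad S_n\big(wR'(f-p)\big)=0,\tag{1}$$
*and $0<\theta\le b_0$, then*
$$P\big(\text{some fit has }\|\hat f-p\|_A>\theta\big)\le\frac{Cn}{\theta\sqrt T}.$$

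*Proof.* Choose $b_0\le1/2$ with $R''\ge1/2$ on $[-2b_0,2b_0]$, and put $\lambda=\theta/\sqrt{2n+1}$. If $\|q\|_2=\lambda$, then $\|q\|_\infty\le\|q\|_A\le\theta$, so (1) gives $F(p+q)-F(p)\ge c\lambda^2$.

By Lemma 1 and Markov's inequality, $F_T(p+q)>F_T(p)$ for all these $q$, except with probability $C\lambda^{-1}\sqrt{n/T}$. At $p$ and at these points, $F_T$ is the original mean loss up to an additive constant. By convexity, all fits then satisfy $\|\hat f-p\|_2<\lambda$. □

**Proposition 1.** *Let Assumptions 1–5 hold, let $R$ be regular, and let $n^2/T\to0$. Then the fit converges for every $f\in A$. More precisely, uniformly over fits,*
$$\|\hat f-f\|_A\le C\|f-S_nf\|_A+O_p\big(n/\sqrt T\big).$$

*Proof.* Write $R'(b)=b+\zeta(b)$. The power series of $\zeta$ begins with $b^2$, so $\|\zeta(e)\|_A\le C\|e\|_A^2$ when $\|e\|_A$ is small.

Let $W_nq=S_n(wq)$ on $\mathcal P_n$. Baxter's inequality [1] states that, for positive $w\in A$ and all large $n$, these Toeplitz operators have inverses that are uniformly bounded in the norm of $A$. Let $K/\|w\|_A$ be such a bound, and put $e_n=f-S_nf$. For large $n$, the continuous map
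$$q\mapsto W_n^{-1}S_n\big(w\,[e_n+\zeta(e_n-q)]\big)$$
sends the ball $\{q\in\mathcal P_n:\|q\|_A\le2K\|e_n\|_A\}$ into itself. By Brouwer's theorem it has a fixed point $q$. Then $p=S_nf+q$ satisfies (1), and $\|f-p\|_A\le(1+2K)\|e_n\|_A$. Apply Lemma 2 with $\theta$ a large multiple of $n/\sqrt T$. □

The growth condition cannot be weakened to that of [5], even for least squares with Gaussian noise.

**Proposition 2.** *Let Assumptions 1–5 hold, and let the noise have a density with finite Fisher information $I$. For every $f$, with probability at least $1/7$, some fit satisfies $\|\hat f-f\|_A\ge n/(16\sqrt{IT})$.*

*Proof.* We combine Assouad's argument [11] with equivariance. For $\sigma\in\{\pm1\}^n$ let
$$q_\sigma=\frac1{2\sqrt{IT}}\sum_{k=1}^n\sigma_k\cos kx .$$
Shifting the noise by $b$ changes the square root of its density by at most $|b|\sqrt I/2$ in $L^2$. So if $\sigma$ and $\sigma'$ differ in one place, the sample laws under $f+q_\sigma$ and $f+q_{\sigma'}$ are at total variation distance at most $1/2$.

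Draw $\sigma$ uniformly, let $\hat f$ be the fit of least $L^2$ norm, and guess each $\sigma_k$ by the sign of the $k$th cosine coefficient of $\hat f-f$. Each guess is wrong with probability at least $1/4$. Hence at least $n/8$ guesses are wrong with probability at least $1/7$. On that event $\|\hat f-f-q_\sigma\|_A\ge n/(16\sqrt{IT})$. The claim therefore holds for some target $f+q_\sigma$, and by equivariance it holds for $f$. □

We turn to losses for which $R$ is not regular. Let $P_T(f,B)$ be the probability that some fit has $\|\hat f\|_A\le B$ when the target is $f$. A set is *residual* if it contains a dense $G_\delta$.

**Lemma 3.** *Fix $s\ge0$ and numbers $B_T$. Suppose that for all $B,\epsilon>0$ there are arbitrarily large $T$ such that $P_T(f,B_T+B)<\epsilon$ on a nonempty open subset of the ball $\{\|f\|_{A_s}<\epsilon\}$. Then $\liminf_TP_T(f,B_T)=0$ on a residual subset of $A_s$.*

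*Proof.* Let $U_j$ be the union, over $T\ge j$, of the interiors of $\{f:P_T(f,B_T)<1/j\}$. For $q\in\mathcal P_n$, equivariance gives $P_T(f+q,B_T)\le P_T(f,B_T+\|q\|_A)$. Thus $U_j$ meets every ball centred at a trigonometric polynomial, and so is open and dense. Take $\bigcap_jU_j$. □

The next lemma follows the method of [6, 9]. We need its control of the Lipschitz constant and its stability in $L^1$.

**Lemma 4.** *Let $\Phi:[-1,1]^l\to\mathbb R$ be continuous and not real analytic at $0$. Fix $0<\delta\le1$ and $0<\eta<1/4$. For arbitrarily large $D$ there is $g=(g_1,\dots,g_l)$, with even components satisfying*
$$\|g_j\|_\infty\le\delta,\qquad\|g_j\|_A\le e^{\pi^2}\delta,\qquad\operatorname{Lip}(g_j)\le2\pi D,$$
*such that every $p\in A$ with $\|p\|_A\le\frac12D^{1/2-2\eta}$ satisfies $\|p-\Phi\circ g\|_{L^1}\ge\frac12D^{-\eta}$.*

*Proof.* Let $u$ be the periodic extension of $x^2$ from $[-\pi,\pi]$. Then $\|u\|_A=\pi^2$ and $\operatorname{Lip}(u)=2\pi$. For an integer $m\ge2$ put $H=e^{imu}$.

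Van der Corput's lemma gives $|c_k(H)|\le Cm^{-1/2}$. For $|k|\ge4\pi m$, the phase $\varphi=mx^2-kx$ satisfies $|\varphi'|\ge|k|/2$, $\varphi''=2m$ and $e^{i\varphi(\pi)}=e^{i\varphi(-\pi)}$. One integration by parts then gives $|c_k(H)|\le Cm/k^2$. Consequently the sum of $|c_k(H)|$ over any residue class modulo $m$ is at most $C_0m^{-1/2}$, with $C_0$ absolute. Fix $m$ with $m^\eta\ge C_0$.

Let $H_d(x)=\prod_{j=0}^{d-1}H(m^jx)$ and $D=m^d$. Since $c_k(H_d)=\sum_jc_{k-mj}(H)\,c_j(H_{d-1})$, induction gives
$$\sup_k|c_k(H_d)|\le D^{-1/2+\eta}.\tag{2}$$

The function $\Psi(a)=\Phi(\delta\sin a_1,\dots,\delta\sin a_l)$ is not analytic at $0$. Hence, for $\beta=\eta\log m/(2m)$, there are infinitely many $k\in\mathbb Z^l$ with $|c_k(\Psi)|\ge e^{-\beta|k|_\infty}$. Take such a $k$ with $K=|k|_\infty\ge m$. After relabelling coordinates and replacing $k$ by $-k$ if necessary, we have $k_1=K$. Put
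$$d=\lfloor K/m\rfloor,\qquad\gamma(x)=\frac mK\sum_{j=0}^{d-1}u(m^jx).$$
Then $\|\gamma\|_A\le\pi^2$, $\operatorname{Lip}(\gamma)\le2\pi D$ and $e^{iK\gamma}=H_d$. Since $K\le2md$, we also have $|c_k(\Psi)|\ge D^{-\eta}$.

Define $g^a=\delta\,(\sin(a_1+\gamma),\sin a_2,\dots,\sin a_l)$. It has the required bounds, because $\|e^{i\gamma}\|_A\le e^{\pi^2}$. For every $x$,
$$\int\Phi(g^a(x))\,e^{-ik\cdot a}\,da=c_k(\Psi)H_d(x).$$
Multiply by $\overline{H_d(x)}$ and integrate in $x$. For some $a$ we obtain $|\int\Phi(g^a)\overline{H_d}|\ge D^{-\eta}$. On the other hand, (2) gives $|\int p\,\overline{H_d}|\le\frac12D^{-\eta}$ for the $p$ in the statement. As $|H_d|=1$, the result follows. □

**Proposition 3.** *Let Assumptions 1–5 hold, and suppose that $R$ is not regular.*

*(a) For each $f$ in a residual subset of $A$, there is a subsequence of sample sizes along which the smallest value of $\|\hat f\|_A$ over all fits tends to infinity in probability.*

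*(b) Suppose also that the order is steady and that $R(b)\ge c|b|^\kappa$ near $0$ for some $c,\kappa>0$. Then the residual set and the subsequences can be chosen so that, for every $\alpha<1/2$, all fits satisfy $\|\hat f\|_A>n^\alpha$ with probability tending to one.*

*Proof.* There are four steps. We define the optimal constant $M(z)$ for a three-parameter family of test functions, and show that $M$ is not analytic. We then construct targets whose fits are close to $M\circ g$, and conclude by Lemma 3.

*Step 1: the optimal constant.* For $j=1,2,3$, let $\phi_j$ be the even periodic function that is a symmetric tent of height one on $[(j-1)\pi/3,\,j\pi/3]$ and vanishes on the rest of $[0,\pi]$. These functions are Lipschitz, so they belong to $A$. For $z\in[-1,1]^3$ put $h_z=\sum_jz_j\phi_j$ and
$$G(z,c)=\int\rho(h_z-c)=\frac13\sum_{j=1}^3\int_0^1\rho(z_jv-c)\,dv .$$
Let $M=M(z)$ minimize $G(z,\cdot)$. It lies in the range of $h_z$, because $\rho$ is strictly monotone on each half-line. With $\omega(\tau)=\min\{\rho(\tau),\rho(-\tau)\}$, we claim that
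$$G(z,M\pm\tau)-G(z,M)\ge\frac\tau{12}\,\omega(\tau/4),\qquad0<\tau\le1.\tag{3}$$

By reflection it suffices to treat $M+\tau$. Put $Y=h_z-M-\tau/2$, and note that $G(z,M+\tau/2)\ge G(z,M)$. If $Y<0$ everywhere, the left side of (3) is at least
$$\int[\rho(Y-\tau/2)-\rho(Y)]\ge\rho(-\tau/2).$$
Otherwise $Y$ has a zero, and so $|Y|\le\tau/4$ on a set of measure at least $\tau/12$. The left side of (3) is at least
$$\int[\rho(Y-\tau/2)+\rho(Y+\tau/2)-2\rho(Y)],$$
and the integrand is nonnegative. Where $0\le Y\le\tau/4$, we have $\rho(Y+\tau/2)\ge\rho(2Y)\ge2\rho(Y)$ and $\rho(Y-\tau/2)\ge\omega(\tau/4)$. The case $-\tau/4\le Y\le0$ is symmetric. This proves (3).

Thus $M(z)$ is unique, and convexity in $c$ yields
$$|c-M(z)|\le\tau+\frac{12}{\omega(\tau/4)}\big[G(z,c)-G(z,M(z))\big]\qquad\text{for all }c.\tag{4}$$
For $c<c'$, the difference $\rho(v-c)-\rho(v-c')$ is nondecreasing in $v$. Hence increasing a test function cannot decrease its optimal constant. Since $h_z\le h_{z'}+|z-z'|_\infty$, it follows that $|M(z)-M(z')|\le|z-z'|_\infty$. Also $M(0)=0$.

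*Step 2: $M$ is not analytic at $0$.* Suppose that it is. The function $M$ is symmetric in its arguments, and the substitution $v\mapsto1-v$ gives $M(-t,-t,-t)=M(t,t,t)-t$. Therefore $\partial_jM(0)=1/6$ for each $j$. By the implicit function theorem, $M(z_1,z_2,\Theta(z_1,z_2))=0$ for an analytic function $\Theta$ on a small square $(-a,a)^2$. Here $\Theta(0,0)=0$, and we may assume that the partial derivatives $\Theta_1,\Theta_2$ are negative throughout the square.

Put $Q(b)=R(b)/b$ for $b\ne0$. This function has the sign of $b$, is nondecreasing, and is locally Lipschitz away from $0$. If all $z_j\neq0$, then $\partial_cG(z,0)=-\frac13\sum_jQ(z_j)$. Hence
$$Q(z_1)+Q(z_2)+Q(\Theta(z_1,z_2))=0\tag{5}$$
whenever the three arguments are nonzero. Fix $z_2\ne0$, so that $\Theta(0,z_2)\ne0$, and let $z_1\to0$ from either side. We obtain $Q(0+)=Q(0-)$, so both limits are zero. With $Q(0)=0$, equation (5) then holds on the whole square by continuity.

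Since $Q$ is not constant on $(0,a)$, there is $b\in(0,a)$ at which $Q'(b)$ exists and is positive. Fix any $z_1\in(-a,a)$. The map $z_2\mapsto\Theta(z_1,z_2)$ is a local diffeomorphism, so (5) shows that $Q$ is differentiable at $\Theta(z_1,b)$, with derivative $-Q'(b)/\Theta_2(z_1,b)$. Using (5) again, now in the first variable,
$$Q'(z_1)=Q'(b)\,\frac{\Theta_1(z_1,b)}{\Theta_2(z_1,b)} .$$
The right side is analytic and positive on $(-a,a)$. So $R(v)=vQ(v)$ is analytic near $0$, and $R''(0)=2Q'(0)>0$. This contradicts the hypothesis.

*Step 3: the fit imitates $M\circ g$.* Fix $0<\delta\le1/4$ and $0<\eta<1/4$, and take $D$ and $g$ from Lemma 4 with $\Phi=M$. Let $T$ be such that $n\ge D$, and set
$$\mathcal B=\{p\in\mathcal P_n:\|p\|_A\le\tfrac12D^{1/2-2\eta}\},\qquad F_\infty(p)=\int G(g(x),p(x))\,w(x)\,dx .$$
Integrate (4) with $\tau=D^{-\eta}/4$ and use Lemma 4. This gives
$$F_\infty(p)-F_\infty(M\circ g)\ge\mu_D:=cD^{-\eta}\,\omega(D^{-\eta}/16)\qquad\text{for all }p\in\mathcal B.\tag{6}$$
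In contrast, the polynomial $p^*=J_n(M\circ g)$ satisfies $\|p^*\|_\infty\le\delta$ and $F_\infty(p^*)-F_\infty(M\circ g)\le CD/n$.

Consider the targets
$$f_N(x)=\sum_{j=1}^3g_j(x)\,\phi_j(Nx).$$
They satisfy $\|f_N\|_\infty\le\delta$ and $\|f_N\|_A\le C\delta$. For any continuous function $V$ on the two-dimensional torus, $\int V(x,Nx)\,dx\to\iint V$ as $N\to\infty$, as one sees by checking characters. Thus the function $F$ belonging to $f_N$ converges pointwise to $F_\infty$. Since $\rho$ is Lipschitz, the convergence is uniform on the compact set $\mathcal B\cup\{p^*\}$. Fix $N$ so large that the error there is at most $1/n$. The error is then at most $C/n$ for every target with $\|f-f_N\|_A<1/n$.

Take such an $f$. Then $\|f-p^*\|_\infty\le1$, so $F_T$ agrees with the centred mean loss at $p^*$, and it is a minorant elsewhere. Every fit therefore satisfies $F_T(\hat f)\le F_T(p^*)$. If some fit lies in $\mathcal B$, then (6) forces
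$$\mu_D\le CD/n+|\Delta(p^*)-\Delta(0)|+\sup_{p\in\mathcal B}|\Delta(p)-\Delta(0)| .$$
The middle term has expectation at most $C/\sqrt T$, by Assumption 4. Lemma 1, Markov's inequality and $D\le n\le T$ now give
$$P_T\big(f,\tfrac12D^{1/2-2\eta}\big)\le\frac C{\mu_D}\sqrt{\frac{D\log n}n}.\tag{7}$$
This holds on an open subset of the ball $\{\|f\|_A<C\delta+1/n\}$.

*Step 4: conclusion.* For (a), choose $\delta$ small, then $D$ large, then $T$ large. By (7), Lemma 3 applies with $s=0$ and any constant threshold $B_T=j$. Intersect the residual sets over $j\in\mathbb N$ and take a diagonal subsequence.

For (b), we have $\mu_D\ge cD^{-\eta(\kappa+1)}$. Let $T$ be the first sample size with $n\ge D^{1+2\eta(\kappa+2)}$. Steadiness gives $n=D^{1+2\eta(\kappa+2)+o(1)}$, so the right side of (7) tends to zero as $D\to\infty$. Given $\alpha<1/2$, choose $\eta$ so small that $D^{1/2-2\eta}/n^\alpha\to\infty$. Lemma 3 then applies with $B_T=n^\alpha$. Intersect over a sequence $\alpha\uparrow1/2$ and diagonalize. □

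**Remark 1.** *The exponent in (b) is the largest compatible with fits bounded in mean square, since $\|\hat f\|_A\le\sqrt{2n+1}\,\|\hat f\|_2$. The proof also applies to best approximation, with integrals in place of sample means and $\Delta=0$. Thus, for each $1\le p<\infty$ with $p\ne2$, there is $f\in A$ whose best $L^p$ approximants of order $n$ have norm at least $n^{1/2-o(1)}$ in $A$ along a subsequence.*

Additional smoothness of the target can compensate for a singularity of $R$. For power singularities the amount needed can be found exactly.

**Proposition 4.** *Let Assumptions 1–5 hold with $w=1$, a steady order, and $n^2/T\to0$. Let $R$ be $C^2$ near $0$ with $R''(0)=1$, and suppose that*
$$R'(b)=b+\psi(b)+\chi(b)+O(|b|^{r'}),\qquad r'>r>1 .$$
*Here $\psi$ is a polynomial divisible by $b^2$, and $\chi(b)=\chi(\pm1)|b|^r$ for $\pm b\ge0$, with $\chi$ not a polynomial. Then the fit converges for every $f\in A_s$ if and only if $s\ge1/(2r)$.*

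*Proof.* Write $\zeta(b)=R'(b)-b$. The equation in (1) now reads
$$p=S_nf+S_n\zeta(f-p).\tag{8}$$

*Step 1: sufficiency.* Let $s\ge1/(2r)$, $e_n=f-S_nf$ and $\delta_n=\|e_n\|_A$. Then $\delta_n=o(n^{-s})$, so $\theta_n=\delta_n+K\sqrt n\,\delta_n^r\to0$ for any fixed $K$. Consider the compact convex set of $q\in\mathcal P_n$ with $\|q\|_{2r}\le\delta_n$ and $\|q\|_A\le\theta_n$. For such $q$, the function $e=e_n-q$ satisfies $\|e\|_{2r}\le2\delta_n$ and $\|e\|_\infty\le\|e\|_A\le2\theta_n$.

Since $\zeta(b)=o(b)$ and $S_n$ is bounded on $L^{2r}$, we have $\|S_n\zeta(e)\|_{2r}=o(1)\,\delta_n$. Since $\zeta(b)=\psi(b)+O(|b|^r)$, we also have
$$\|S_n\zeta(e)\|_A\le\|\psi(e)\|_A+C\sqrt n\,\|e\|_{2r}^r\le C\theta_n^2+C'\sqrt n\,\delta_n^r .$$
With $K=2C'$ and $n$ large, the map $q\mapsto S_n\zeta(e_n-q)$ therefore preserves the set. A fixed point gives a solution $p=S_nf+q$ of (8) with $\|f-p\|_A\le2\theta_n$. Lemma 2 completes this step.

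*Step 2: targets for necessity.* Let $s<s'<1/(2r)$. Choose $\nu>0$ with
$$\nu<s'\min\{1,\,r-1,\,r'-r\},\qquad rs'<(1-2\nu)(\tfrac12-\nu).$$
Let $h$ be an even trigonometric polynomial of mean zero such that the numbers $m_\pm=\int(h^\pm)^r$ differ, where $h^\pm$ are the positive and negative parts. Since $r>1$, a close approximation to a narrow tent minus its mean will do. Put
$$\Phi(t)=\int\chi(th)=m_+\chi(t)+m_-\chi(-t).$$
As $m_+\neq m_-$, the function $\chi(t)$ is a linear combination of $\Phi(t)$ and $\Phi(-t)$. So $\Phi$ is not analytic at $0$.

Take $D$ and $g$ from Lemma 4 with $l=1$, amplitude bound $1$, and $\eta=\nu/2$. Let $T$ be the first sample size with $n^{1-2\nu}\ge D$. By steadiness, $D=n^{1-2\nu-o(1)}$. With $\delta=n^{-s'}$, $N=2n+1$ and $g_n=J_ng$, define
$$f_0(x)=\delta\,g_n(x)\,h(Nx).$$
Its frequencies satisfy $n<|k|\le Cn$. Hence $S_nf_0=0$ and $\|f_0\|_{A_s}\le Cn^{s-s'}\to0$.

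For $q\in\mathcal P_n$ and continuous $v$, we have $S_n[q(x)v(Nx)]=q\int v$. Moreover,
$$\delta^{-r}\chi(f_0)=\chi(g_n)\,h^+(Nx)^r+\chi(-g_n)\,h^-(Nx)^r .$$
The functions $\chi(\pm g_n)$ have Lipschitz constants $O(D)$. Replacing them by their Jackson approximants, and using $D/n\le n^{-2\nu}$, we obtain
$$\|S_n\chi(f_0)-\delta^r\,\Phi\circ g\|_\infty\le C\delta^rn^{-2\nu}\log n.\tag{9}$$

*Step 3: their fits are large.* Let $\|f-f_0\|_{A_s}<\delta/n$. For $p\in\mathcal P_n$ with $\|p\|_\infty\le\delta n^{-\nu}$, the right side of (8) is bounded in sup norm by
$$\delta/n+C\delta^{\min(2,r)}\log n\le\delta n^{-\nu}$$
once $D$ is large. So (8) has a solution $p$ in this ball. The residual $e=f-p$ satisfies $\|e-f_0\|_\infty\le2\delta n^{-\nu}$, and therefore
$$R'(e)=e+\psi(e)+\chi(f_0)+O(\delta^rn^{-\nu})$$
uniformly on the circle. Apply $S_n$, and use $S_nR'(e)=0$ and (9). For large $D$,
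$$\big\|-\delta^{-r}S_n\big(e+\psi(e)\big)-\Phi\circ g\big\|_\infty\le Cn^{-\nu}\log n<\tfrac12D^{-\nu/2}.$$
Lemma 4 now gives $\|e+\psi(e)\|_A\ge\frac12n^{-rs'}D^{1/2-\nu}$, which tends to infinity.

Since $\psi$ is a polynomial, $\|e\|_A\to\infty$. Hence $\|p\|_A\to\infty$, uniformly over these targets. By Lemma 2, all fits lie within $b_0$ of $p$ with probability tending to one, again uniformly. Lemma 3, with constant thresholds, yields targets in $A_s$ for which the fit does not converge. □

**Remark 2.** *Propositions 1–4 also hold for Chebyshev series, with Assumption 2 imposed on the even density of the angle $\pm\arccos x_t$. One restricts all spaces to even functions. Every function constructed above is then even, and $S_n$, $J_n$ and $W_n$ preserve evenness.*

## 4 Concluding remarks

Under Assumptions 1–5, whether fitting can recover all absolutely summable coefficients is decided by the germ of $R$ at zero. If the noise has finite Fisher information, a given sequence of orders works for every $f\in A$ if and only if $R$ is regular and $n^2/T\to0$. The criterion is easy to apply.

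- **Squared and linex losses** give a regular $R$ for every admissible noise. Indeed, $R(b)$ is a positive multiple of $b^2$ or of $e^{ab}-ab-1$.
- **Without noise**, $R=\mathcal L$. Huber's loss is regular. The lin-lin loss, the asymmetric quadratic loss and $|u|^p$ with $p\neq2$ are not.
- **Nondegenerate Gaussian noise** makes every admissible loss regular, since convolution with a Gaussian density makes $R$ entire with $R''>0$. Noise can therefore repair a method that fails on exact data.
- **The lin-lin loss** is regular exactly when the noise has a positive analytic density near zero. For absolute loss and Laplace noise, $R'(b)=b-\frac12b|b|+O(|b|^3)$. In the setting of Proposition 4, the fit then converges for all $f\in A_s$ exactly when $s\ge1/4$.
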